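\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A short proof of a Gibbs conditional theorem under extreme deviation for densities with Gaussian-type tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Biret, Broniatowski and Cao approximate the law of a term of an i.i.d.\ sample given that the sample mean equals, or exceeds, a level tending to infinity. We give a short proof of their theorem for a class of light-tailed, nearly log-concave densities which contains theirs. It uses convexity and the binomial formula, with no characteristic functions or Edgeworth expansions. One estimate covers both conditioning events and needs no bound on the growth of the level. It also shows that some error terms and one normalization in the original statements are incorrect, and we prove the corrected statements.
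\end{abstract}

\section{Introduction}

Consider independent nonnegative random variables $X_1,\dots,X_n$ with common density $p$, and put $S_n:=X_1+\dots+X_n$. We study the law of $X_1^k:=(X_1,\dots,X_k)$ given $(S_n=na)$ or $A:=(S_n\ge na)$. The deviation is called extreme when $a=a_n\to\infty$.

Our densities will have $\Phi(t):=Ee^{tX_1}<\infty$ for all $t$. The tilted density
\[
\pi_t(x):=e^{tx}p(x)/\Phi(t)
\]
has mean $m(t):=(\log\Phi)'(t)$, variance $s^2(t):=m'(t)$ and higher cumulants $\mu_j(t):=(\log\Phi)^{(j)}(t)$. Given $a$, we define $t$ by $m(t)=a$ and write $\pi^a:=\pi_t$, $s:=s(t)$, $\mu_j:=\mu_j(t)$. For fixed $a>EX_1$, the Gibbs conditional principle says that $X_1,\dots,X_k$ become independent with density $\pi^a$ as $n\to\infty$. See Csisz\'ar \cite{Cs} for the exceedance and Diaconis and Freedman \cite{DF} for the point condition.

The extreme case was treated in \cite{BC12,BC13,Cao} and then by Biret, Broniatowski and Cao \cite{BBC}, who distinguish two regimes in terms of
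\[
\lambda_n:=\frac{a_n}{s\sqrt n}.
\]
Under \emph{moderate growth}, $\lambda_n\to0$, they approximate the conditional density by $\pi^{a_n}$. Under \emph{fast growth}, $0<\liminf\lambda_n\le\limsup\lambda_n<\infty$, they include a Gaussian factor. Their proof combines an Abelian theorem \cite{Abel}, a local limit theorem of Juszczak and Nagaev \cite{JN}, and an Edgeworth expansion for triangular arrays obtained by Fourier inversion. The exceedance also requires Jensen's saddlepoint estimates \cite{Je}.

None of these results is needed. Under hypothesis (H) of Section \ref{sec:hyp}, the standardized tilted density is close to the normal density before any convolution takes place. We expand its convolution powers by the binomial formula, and the error is dominated by a series of the form $\sum_j jx^j$ with small $x$. Bayes' formula then gives Theorem \ref{thm:main}, a single estimate for both conditioning events, valid for all large $a$ and all $k<n$.

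From it we derive the local, in probability, total variation and exceedance forms of the Gibbs theorem in \cite{BBC} (Theorems 8, 10, 12, 16, 20 and 28 there). Three of these are false as printed. Theorems 8, 12 and 28 assert a relative error $o(n^{-1/2})$ which their hypotheses do not imply, and the approximations in Theorem 28 lack a factor $n$. We prove the correctly normalized equivalences under the original growth conditions. We also compute the relative errors up to $o(n^{-1/2})$, which gives the asserted rate in every case where it is true.

The ideas we use have classical sources. The asymptotic normality of tilted densities of this kind, with a proof by convexity, is found in Balkema, Kl\"uppelberg and Resnick \cite{BKR}. The binomial expansion around the normal law is Bergstr\"om's \cite{Be}. Estimating a difference of laws after Gaussian smoothing is familiar from the theory of pseudomoments and ideal metrics; see Rachev and Yukich \cite{RY}. Tilting inside Bayes' formula is as in \cite{DF,BBC}. Our contribution is the combination, and we prove each ingredient in full. A different elementary approach, through stochastic ordering, is due to Cator and Ferrari \cite{CF}; it gives weak convergence for log-concave integer variables at a fixed tilt.

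Section \ref{sec:hyp} contains the hypotheses and Section \ref{sec:llt} the bound on convolution powers. Section \ref{sec:gibbs} states the main theorem and its consequences, and Section \ref{sec:exc} treats the mixture approximations of \cite{BBC} under exceedance. The longer proofs are in Section \ref{sec:app}. Subsections \ref{pf:laplace}--\ref{pf:main} form the whole proof of the main theorem; the later ones serve to recover the particular formulas of \cite{BBC}.

\section{Notation and hypotheses}\label{sec:hyp}

We write $\phi$ for the standard normal density. The density $p$ vanishes on the negative axis, and
\[
p(x)=\exp\big(-g(x)+q(x)\big),\qquad x\ge0 .
\]
Here $q$ is bounded and measurable, $g$ is convex and finite except possibly at $0$, and $g(x)/x\to\infty$. For large $x$ we assume that $g$ is three times differentiable with $g''>0$, and we set $h:=g'$, $\psi:=h^{-1}$ and $\sigma:=(g'')^{-1/2}$. Our standing hypothesis is
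\begin{equation}
\sigma'(x)\to0\quad\text{and}\quad q(x)\to0\qquad(x\to\infty).\tag{H}
\end{equation}
Thus $p$ has a Gaussian tail in the sense of \cite{BKR}.

The distance from a density $f$ to $\phi$ will be measured by
\[
\delta(f):=\sup_x|f(x)-\phi(x)|+\int(1+x^4)\,|f(x)-\phi(x)|\,dx .
\]
Let $\bar\pi_t(x):=s(t)\,\pi_t(m(t)+s(t)x)$ be the standardized tilted density.

\begin{lemma}\label{lem:laplace}
Under (H), as $t\to\infty$,
\[
m(t)\sim\psi(t),\qquad s(t)\sim\sigma(\psi(t))=o(m(t)),\qquad ts(t)\to\infty,\qquad\delta(\bar\pi_t)\to0 .
\]
In particular $\mu_3/s^3\to0$ and $\mu_4/s^4\to0$.
\end{lemma}

The proof is in Subsection \ref{pf:laplace}. Since $m$ is continuous and strictly increasing, it follows that $t=m^{-1}(a)$ exists for large $a$ and tends to infinity with $a$.

The assumptions of \cite[Section 2]{BBC} imply one of the following two sets of conditions.

\medskip\noindent\textbf{Regular variation.} For large $x$, $h(x)=cx^\beta\exp\int_1^x\epsilon(u)u^{-1}du$, where $c,\beta>0$, $\epsilon(x)\to0$ and $x\epsilon'(x)=O(1)$. Either $q=0$, or $|q|$ is regularly varying with index less than $-1$.

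\medskip\noindent\textbf{Rapid variation.} For large $t$, $\psi(t)=c\exp\int_1^t\epsilon(u)u^{-1}du$, where $c>0$, $\epsilon(t)\to0$ and $t\epsilon'(t)/\epsilon(t)\to0$. Either $q=0$, or $|q\circ\psi|$ is regularly varying with negative index.

\medskip
Both cases satisfy (H) with a rate. We need this rate only to handle a coefficient in the approximating density of \cite{BBC}.

\begin{lemma}\label{lem:class}
In both cases there is $\gamma\in(1/2,1)$ such that
\begin{equation}
|\sigma'(x)|+|q(x)|=O(x^{-\gamma})\qquad(x\to\infty).\tag{H$^+$}
\end{equation}
Moreover, (H$^+$) implies $s^2(t)=o(m(t))$ and $\mu_3(t)=o(m(t))$.
\end{lemma}

The proof is in Subsection \ref{pf:class}.

\section{Convolution powers of a nearly normal density}\label{sec:llt}

The next bound takes the place of the Edgeworth expansion. It is proved in Subsection \ref{pf:llt}.

\begin{proposition}\label{prop:llt}
Let $f$ be a density with mean $0$, variance $1$ and $\delta(f)\le1/22$. Then for every $n\ge1$,
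\[
\sup_x\big|\sqrt n\,f^{*n}(\sqrt n\,x)-\phi(x)\big|\le\frac{44\,\delta(f)}{\sqrt n}.
\]
\end{proposition}

We apply it to $f=\bar\pi_t$, and write $\rho_{n,t}(x):=\sqrt n\,\bar\pi_t^{*n}(\sqrt n\,x)$.

\begin{remark}
Under (H), Lemma \ref{lem:laplace} now gives $\rho_{n,t}=\phi+o(n^{-1/2})$ uniformly in $x$ as $t\to\infty$. This is the Edgeworth expansion of \cite[Theorem 6]{BBC}: the correction term there has coefficient $\mu_3/(6s^3\sqrt n)$, so it is itself $o(n^{-1/2})$. A local Berry--Esseen bound in terms of the third absolute moment, as in \cite{BG}, would give only $O(n^{-1/2})$.
\end{remark}

\section{Gibbs conditional principles under extreme deviation}\label{sec:gibbs}

For $1\le k<n$ and $y\in\mathbb R^k$, put $\Sigma:=y_1+\dots+y_k$, $p(y):=\prod_ip(y_i)$ and $\pi^a(y):=\prod_i\pi^a(y_i)$. The densities of $X_1^k$ given $(S_n=na)$ and given $A$ are
\begin{equation}\label{eq:bayes}
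p_a(y)=p(y)\,\frac{p^{*(n-k)}(na-\Sigma)}{p^{*n}(na)},\qquad
p_A(y)=p(y)\,\frac{P(S_{n-k}\ge na-\Sigma)}{P(S_n\ge na)} .
\end{equation}
We let $p_\bullet$ stand for either of them, and set
\[
z=z(y):=\frac{ka-\Sigma}{s\sqrt{n-k}} .
\]

\subsection{The local theorem}

\begin{theorem}\label{thm:main}
Assume (H). There are a number $a_0$ and a function $\varepsilon(a)$ tending to $0$ as $a\to\infty$, both depending only on $p$, such that for all $a\ge a_0$, $1\le k<n$ and $y\in\mathbb R^k$,
\begin{equation}\label{eq:main}
p_\bullet(y)=\sqrt{\frac n{n-k}}\;\pi^a(y)\big(e^{-z^2/2}+R\big),\qquad|R|\le\frac{\varepsilon(a)}{\sqrt{n-k}} .
\end{equation}
\end{theorem}

The proof is in Subsection \ref{pf:main}. In the corollaries and in Section \ref{sec:exc}, $a=a_n\to\infty$ and limits are taken as $n\to\infty$.

\begin{corollary}\label{cor:local}
Assume (H), and fix $k$ and $y$ with $p(y)>0$.
\begin{enumerate}
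\item[(i)] $p_\bullet(y)\sim\pi^a(y)$ if and only if $\lambda_n\to0$.
\item[(ii)] $p_\bullet(y)=\pi^a(y)(1+o(n^{-1/2}))$ if and only if $\lambda_n^2=o(n^{-1/2})$.
\item[(iii)] If $\lambda_n=O(1)$, then $p_\bullet(y)=\pi^a(y)\,e^{-z^2/2}\,(1+o(n^{-1/2}))$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:main}, $p_\bullet(y)/\pi^a(y)=e^{-z^2/2}+o(n^{-1/2})$, and $z\sim k\lambda_n$.
\end{proof}

Theorems 8 and 12 of \cite{BBC} assert the rate in (ii) assuming only $\lambda_n\to0$. The stronger condition in (ii) is the one used in the earlier paper \cite{BC12}.

\begin{example}\label{ex:weibull}
The Weibull density $p(x)=2xe^{-x^2}$ is among the examples of \cite{BBC}. Here $s^2\to1/2$ by Lemma \ref{lem:laplace}. For $a_n=n^{1/3}$ the growth is moderate, but for $k=1$ and fixed $y>0$,
\[
p_a(y)/\pi^a(y)=1-n^{-1/3}(1+o(1)).
\]
\end{example}

\subsection{Variation norm and conditional independence}

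Under the product density $\pi^a$, the variable $z$ has mean $0$ and variance $k/(n-k)$, whatever $a$ is. For this reason no growth condition is needed at typical points.

\begin{corollary}\label{cor:tv}
Assume (H). For $a\ge a_0$ and $1\le k<n$,
\[
\frac12\int|p_\bullet-\pi^a|\le\frac k{2(n-k)}+\frac{\varepsilon(a)}{\sqrt{n-k}} .
\]
If $k$ is fixed and $Y$ has density $p_\bullet$, then $p_\bullet(Y)=\pi^a(Y)(1+o_P(n^{-1/2}))$.
\end{corollary}

\begin{proof}
By \eqref{eq:main}, $p_\bullet\ge\pi^a(1-z^2/2-|R|)$. Insert this in $\frac12\int|p_\bullet-\pi^a|=\int(\pi^a-p_\bullet)_+$. For fixed $k$, the event $z^2>n^{-3/4}$ has probability tending to $0$ under $\pi^a$ by Markov's inequality, hence also under $p_\bullet$. Outside this event, \eqref{eq:main} gives $p_\bullet/\pi^a=1+o(n^{-1/2})$.
\end{proof}

\begin{remark}
This contains the moderate growth parts of \cite[Theorems 16 and 20]{BBC}. Blocks of length $k=o(n)$ are asymptotically independent in variation norm however fast $a_n$ grows. The loss of independence under fast growth noted in \cite{BBC} concerns fixed points, which are atypical. There Corollary \ref{cor:local}(iii) gives $p_a(y)\sim e^{-k(k-1)\lambda_n^2/2}\prod_ip_a(y_i)$. For the point condition, Diaconis and Freedman \cite{DF} obtain the sharper order $k/n$ in variation norm, under smoothness and moment conditions that are uniform over the exponential family.
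\end{remark}

\subsection{The approximating density for fast growth}

Let $k=1$. The approximation proposed in \cite[Theorem 10]{BBC} is the probability density
\[
g_a(y):=C\,p(y)\exp\Big(\alpha y-\frac{(y-a)^2}{2(n-1)s^2}\Big),\qquad\alpha:=t+\frac{\mu_3}{2(n-1)s^2}.
\]
It is proportional to $\pi^a(y)e^{-z^2/2-bz}$, where
\[
b:=\frac{\mu_3}{2s\sqrt{n-1}} .
\]
If $|b|\le1$, the second derivative of $z\mapsto e^{-z^2/2-bz}$ is bounded by $2$. Since $z$ has mean $0$ and variance $1/(n-1)$ under $\pi^a$, Taylor's formula gives $\int\pi^ae^{-z^2/2-bz}\,dy=1+O(1/n)$. Thus, uniformly in $y$ and in those $a$ for which $|b|\le1$,
\begin{equation}\label{eq:g}
g_a(y)=\pi^a(y)\,e^{-z^2/2-bz}\,(1+O(1/n)).
\end{equation}

\begin{corollary}\label{cor:g}
Assume (H$^+$) and $\lambda_n=O(1)$. Then $b\to0$ and $\int|p_\bullet-g_a|\to0$. Moreover $p_\bullet/g_a\to1$ at every fixed $y$ with $p(y)>0$, and in probability under $p_\bullet$.
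\end{corollary}

\begin{proof}
By Lemma \ref{lem:class}, $b=O(\lambda_n|\mu_3|/a)\to0$. Hence $e^{-z^2/2-bz}-e^{-z^2/2}\to0$ uniformly in $z$, and \eqref{eq:main} and \eqref{eq:g} give $|p_\bullet-g_a|=o(1)\pi^a$ uniformly in $y$. Integrating gives the claim in variation norm. The ratio tends to $1$ wherever $z$ stays bounded. This is the case at a fixed $y$, and in probability by the proof of Corollary \ref{cor:tv}.
\end{proof}

This proves Theorem 10 of \cite{BBC} and the fast growth parts of its Theorems 16 and 20.

\section{Mixture approximations under exceedance}\label{sec:exc}

Everything above already applies to $p_A$. In \cite{BBC}, however, $p_A$ is compared with a mixture over levels $\tau\ge a$, and we now derive that form. Let $k=1$. A subscript $\tau$ on $t,s,z,b$ means that $a$ is replaced by $\tau$. Put
\[
I(\tau):=\tau t_\tau-\log\Phi(t_\tau),\qquad w(\tau):=\frac{nts}{s_\tau}\,e^{-n(I(\tau)-I(a))},
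\]
and, for $\eta=\eta_n>0$,
\[
\pi_A(y):=\int_a^{a+\eta}\pi^\tau(y)\,w(\tau)\,d\tau,\qquad g_A(y):=\int_a^{a+\eta}g_\tau(y)\,w(\tau)\,d\tau .
\]
These are $n$ times the functions printed in \cite[Theorem 28]{BBC}.

\begin{theorem}\label{thm:exc}
Assume (H$^+$), $a_n\to\infty$, $\lambda_n=O(1)$, $\eta\to0$ and $nt\eta\to\infty$. For fixed $y$ with $p(y)>0$,
\begin{align}
\pi_A(y)&=p_A(y)\,e^{z^2/2}\,\big(1-e^{-nt\eta}+o(n^{-1/2})\big),\label{eq:mix1}\\
g_A(y)&=p_A(y)\,e^{-bz}\,\big(1-e^{-nt\eta}+o(n^{-1/2})\big).\label{eq:mix2}
\end{align}
In particular $p_A(y)\sim\pi_A(y)$ under moderate growth, and $p_A(y)\sim g_A(y)$ under moderate or fast growth.
\end{theorem}

The proof is in Subsection \ref{pf:exc}.

\begin{remark}
These formulas show that the factor $n$ is necessary, and they decide when the rate $o(n^{-1/2})$ asserted in \cite{BBC} holds. Suppose $e^{-nt\eta}=o(n^{-1/2})$. Then the rate holds for $\pi_A$ exactly when $\lambda_n^2=o(n^{-1/2})$. It holds for $g_A$ exactly when $\lambda_n\mu_3/s\to0$, for instance when $s$ is bounded. Some restriction on $\eta$ is needed: for the density of Example \ref{ex:weibull} and $nt\eta=\log\log n$, the relative error of $g_A$ has order $1/\log n$.

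We have read $g_\tau$ as in the proof of \cite[Theorem 28]{BBC}. The statement of part (ii) there sets $g_\tau=\pi^\tau$. With that reading, \eqref{eq:mix1} shows that even the equivalence fails under fast growth.
\end{remark}

\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma \ref{lem:laplace}}\label{pf:laplace}

Put $\hat x:=\psi(t)\to\infty$ and $\hat\sigma:=\sigma(\hat x)$. Since $\sigma'\to0$, we have $\hat\sigma=o(\hat x)$, and $\sigma(\hat x+\hat\sigma u)/\hat\sigma\to1$ locally uniformly in $u$. Set $g=+\infty$ and $q=0$ on the negative axis. The convex function
\[
K_t(u):=g(\hat x+\hat\sigma u)-g(\hat x)-t\hat\sigma u
\]
satisfies $K_t(0)=K_t'(0)=0$ and, locally uniformly,
\[
K_t''(u)=\hat\sigma^2/\sigma^2(\hat x+\hat\sigma u)\to1 .
\]
So $K_t'(u)\to u$ and $K_t(u)\to u^2/2$ locally uniformly. For large $t$ we have $K_t(\pm3)\ge3$, and convexity gives $K_t(u)\ge|u|-3$ for all $u$. Therefore
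\begin{equation}\label{eq:dom}
\omega_t(u):=e^{-K_t(u)+q(\hat x+\hat\sigma u)}\to e^{-u^2/2}\ \text{ locally uniformly},\qquad\omega_t(u)\le Ce^{-|u|}.
\end{equation}

The function $\omega_t(u)$ is proportional to $\pi_t(\hat x+\hat\sigma u)$. Dominated convergence, applied to its moments of order $0$, $1$ and $2$, gives
\[
\int\omega_t\to\sqrt{2\pi},\qquad\frac{m(t)-\hat x}{\hat\sigma}\to0,\qquad\frac{s(t)}{\hat\sigma}\to1 .
\]
By \eqref{eq:dom} again, $\bar\pi_t\to\phi$ locally uniformly and $\bar\pi_t(x)\le C'e^{-|x|/2}$ for large $t$. Hence $\delta(\bar\pi_t)\to0$. The ratios $\mu_j/s^j=\int x^j(\bar\pi_t-\phi)\,dx$, $j=3,4$, are at most $\delta(\bar\pi_t)$ in absolute value.

Finally, fix $L>0$. For large $t$ we have $h(\hat x-L\hat\sigma)\ge0$, so $t\hat\sigma\ge-K_t'(-L)\to L$. As $L$ is arbitrary, $ts(t)\to\infty$.\qed

\subsection{Proof of Proposition \ref{prop:llt}}\label{pf:llt}

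Write $\nu:=f-\phi$ and $\delta:=\delta(f)$. Let $\phi_v$ be the $N(0,v)$ density, with $\phi_0$ the unit mass at $0$. For $r\in\{1,\infty\}$ we have $\|\nu*\phi_v\|_r\le\|\nu\|_r\le\delta$. The moments of $\nu$ of order $0$, $1$ and $2$ vanish, so for $v>0$ Taylor's formula gives
\[
\nu*\phi_v(x)=-\int\nu(y)\,y^3\int_0^1\frac{(1-\theta)^2}2\,\phi_v'''(x-\theta y)\,d\theta\,dy .
\]
Hence also $\|\nu*\phi_v\|_r\le\delta\|\phi_v'''\|_r/6$. Now $\|\phi_v'''\|_1\le6v^{-3/2}$, $\|\phi_v'''\|_\infty\le6v^{-2}$ and $\min(1,1/v)\le2/(1+v)$. So for all $v\ge0$,
\begin{equation}\label{eq:smooth}
\|\nu*\phi_v\|_1\le4\delta(1+v)^{-3/2},\qquad\|\nu*\phi_v\|_\infty\le4\delta(1+v)^{-2}.
\end{equation}

Expand $f^{*n}=(\phi+\nu)^{*n}$. In the $j$th term, share the variance $n-j$ equally among the $j$ copies of $\nu$:
\[
f^{*n}-\phi_n=\sum_{j=1}^n\binom nj\,\nu^{*j}*\phi_{n-j}=\sum_{j=1}^n\binom nj\big(\nu*\phi_{n/j-1}\big)^{*j}.
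\]
Bound one factor in the supremum norm and the other $j-1$ in $L^1$, using \eqref{eq:smooth} with $1+v=n/j$. Since $\binom nj\le(en/j)^j$ and $4e\delta\le1/2$,
\[
\|f^{*n}-\phi_n\|_\infty\le\sum_{j=1}^n(4e\delta)^j\Big(\frac jn\Big)^{(j+1)/2}\le\frac1n\sum_{j\ge1}j\,(4e\delta)^j\le\frac{16e\delta}n\le\frac{44\delta}n .
\]
Rescaling by $\sqrt n$ finishes the proof.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

By Lemma \ref{lem:laplace}, $\kappa:=44\,\delta(\bar\pi_t)+1/(ts)$ tends to $0$ as $a\to\infty$. Choose $a_0$ so that $t>0$ and $\kappa\le1/8$ for $a\ge a_0$.

Tilting commutes with convolution: $p^{*j}(x)=\Phi(t)^je^{-tx}\pi_t^{*j}(x)$. For $x=ja+s\sqrt j\,u$, this identity and its integral over $[x,\infty)$ read
\begin{equation}\label{eq:tilt}
p^{*j}(x)=\frac{\Phi(t)^je^{-tx}}{s\sqrt j}\,\rho_{j,t}(u),\qquad
P(S_j\ge x)=\frac{\Phi(t)^je^{-tx}}{ts\sqrt j}\,\tilde\rho_{j,t}(u),
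\end{equation}
where
\[
\tilde\rho_{j,t}(u):=\int_0^\infty e^{-v}\rho_{j,t}\Big(u+\frac v{ts\sqrt j}\Big)\,dv .
\]
Let $\rho_j$ denote $\rho_{j,t}$ for the point condition and $\tilde\rho_{j,t}$ for the exceedance. In both cases Proposition \ref{prop:llt} and $|\phi'|\le1$ give $\|\rho_j-\phi\|_\infty\le\kappa/\sqrt j$ for every $j\ge1$.

Inserting \eqref{eq:tilt} in \eqref{eq:bayes},
\[
p_\bullet(y)=\sqrt{\frac n{n-k}}\;\pi^a(y)\,\frac{\rho_{n-k}(z)}{\rho_n(0)} .
\]
Since $\phi(z)=e^{-z^2/2}\phi(0)$ and $\rho_n(0)\ge\phi(0)-1/8>1/4$,
\[
\Big|\frac{\rho_{n-k}(z)}{\rho_n(0)}-e^{-z^2/2}\Big|\le\frac{|\rho_{n-k}(z)-\phi(z)|+|\rho_n(0)-\phi(0)|}{\rho_n(0)}\le\frac{8\kappa}{\sqrt{n-k}} .
\]
This is \eqref{eq:main} with $\varepsilon(a):=8\kappa$.\qed

\subsection{Proof of Lemma \ref{lem:class}}\label{pf:class}

Under regular variation, $h'=(\beta+\epsilon)h/x$ and $h''=O(h/x^2)$. So
\[
\sigma'=-\frac{h''}{2(h')^{3/2}}=O\big((xh)^{-1/2}\big),\qquad xh(x)=x^{1+\beta+o(1)} .
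\]
As $q(x)=O(1/x)$, (H$^+$) follows.

Under rapid variation, $\epsilon$ is slowly varying, and it is eventually positive because $\psi$ increases. We have $\psi'=\psi\epsilon/t$ and $\psi''\sim-\psi'/t$. Differentiating $\sigma^2(\psi(t))=\psi'(t)$ gives
\[
\sigma'(\psi(t))=\frac{\psi''}{2(\psi')^{3/2}}=O\big((t\psi\epsilon)^{-1/2}\big).
\]
Thus $|\sigma'|+|q|$ at $x=\psi(t)$ is bounded by a negative power of $t$. Since $x=t^{o(1)}$, (H$^+$) follows again.

Now assume (H$^+$) and use the notation of Subsection \ref{pf:laplace}. Integration gives $\hat\sigma=O(\hat x^{1-\gamma})$, so $s^2=o(m)$. Put $L:=\log\hat x$. On $|u|\le L$ we have $K_t''=1+O(L\hat x^{-\gamma})$, and therefore $\omega_t(u)=e^{-u^2/2}+O(L^3\hat x^{-\gamma})$. Using \eqref{eq:dom} on $|u|>L$, we obtain
\[
\int u^j\big(\omega_t(u)-e^{-u^2/2}\big)\,du=O(L^7\hat x^{-\gamma}),\qquad0\le j\le3 .
\]
The third central moment of $\omega_t/\int\omega_t$, which is $\mu_3/\hat\sigma^3$, is then $O(L^7\hat x^{-\gamma})$. Hence $\mu_3=O(L^7\hat x^{3-4\gamma})=o(m)$, because $\gamma>1/2$.\qed

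\subsection{Proof of Theorem \ref{thm:exc}}\label{pf:exc}

All estimates are for large $n$ and are uniform in $\tau\in[a,a+\eta]$. Put
\[
v:=nt(\tau-a),\qquad\xi:=\frac{\sqrt n\,(\tau-a)}s=\frac v{ts\sqrt n}.
\]

\textbf{Step 1: the weight.} Compute $p^{*n}(n\tau)$ from \eqref{eq:tilt} twice, with tilts $t_\tau$ and $t$:
\[
e^{-nI(\tau)}\rho_{n,t_\tau}(0)/s_\tau=e^{-nI(a)-v}\rho_{n,t}(\xi)/s .
\]
By Lemma \ref{lem:laplace} and Proposition \ref{prop:llt},
\begin{equation}\label{eq:weight}
w(\tau)\,d\tau=\frac{\rho_{n,t}(\xi)}{\rho_{n,t_\tau}(0)}\,e^{-v}\,dv=\big(1+O(\xi)+o(n^{-1/2})\big)\,e^{-v}\,dv .
\end{equation}

\textbf{Step 2: the integrands.} Let $r(\tau):=\pi^\tau(y)/\pi^a(y)$ and $F(\tau):=\exp(-z_\tau^2/2-b_\tau z_\tau)$. We claim that both are bounded and that
\begin{equation}\label{eq:slow}
r(\tau)=1+O(\xi),\qquad F(\tau)=F(a)+O(\xi).
\end{equation}
Differentiate in $\tau$, using $dt_\tau/d\tau=s_\tau^{-2}$. With the cumulants evaluated at $t_\tau$, Lemma \ref{lem:laplace} gives
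\[
\frac{r'}r=\frac{y-\tau}{s_\tau^2},\qquad s_\tau'=\frac{\mu_3}{2s_\tau^3}=o(1),\qquad
b_\tau'=\frac{s_\tau}{2\sqrt{n-1}}\Big(\frac{\mu_4}{s_\tau^4}-\frac{\mu_3^2}{2s_\tau^6}\Big)=o\Big(\frac{s_\tau}{\sqrt n}\Big).
\]
Since $y<a$, we have $0<r\le1$. Also $s_\tau\le s+1$, and $s/\sqrt n=\lambda_ns^2/a\to0$ by Lemma \ref{lem:class}. As $b\to0$ by Corollary \ref{cor:g}, it follows that $b_\tau\to0$ uniformly. Hence $F\le e^{b_\tau^2/2}\le2$, and \eqref{eq:g} applies at each level $\tau$.

If $\tau-a>s$, then $\xi>1$ and \eqref{eq:slow} follows from boundedness. If $\tau-a\le s$, then $s_\tau\sim s$ and $\tau\sim a$, so $z_\tau=O(1)$ and $z_\tau'=O(1/s)$. In this range $r'=O(a/s^2)$ and $F'=O(1/s+s/\sqrt n)$. Both are $O(\sqrt n/s)$, and integration gives \eqref{eq:slow}.

\textbf{Step 3: integration.} By definition and by \eqref{eq:g},
\[
\frac{\pi_A(y)}{\pi^a(y)}=\int_a^{a+\eta}rw\,d\tau,\qquad\frac{g_A(y)}{\pi^a(y)}=(1+O(1/n))\int_a^{a+\eta}rFw\,d\tau .
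\]
Insert \eqref{eq:weight} and then \eqref{eq:slow}, and note that $\int_0^\infty\xi e^{-v}dv=1/(ts\sqrt n)=o(n^{-1/2})$. The two ratios are respectively
\[
1-e^{-nt\eta}+o(n^{-1/2})\qquad\text{and}\qquad e^{-z^2/2-bz}\,(1-e^{-nt\eta})+o(n^{-1/2}).
\]
Since $z$ and $b$ are bounded, comparison with Corollary \ref{cor:local}(iii) yields \eqref{eq:mix1} and \eqref{eq:mix2}. The two equivalences follow from $z\sim\lambda_n$ and $b\to0$.\qed

\end{document}
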